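\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[margin=2.9cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}[Th]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[Th]{Definition}
\newtheorem{Rem}[Th]{Remark}
\DeclareMathOperator{\Cont}{Cont}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\wcc}{\xrightarrow{\mathrm{wcc}}}

\begin{document}

\title[Weak conditional convergence: a short proof]
{On weak conditional convergence of bivariate Archimedean copulas: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kasper, Fuchs and Trutschnig showed that six notions of convergence of bivariate
Archimedean copulas to an Archimedean limit coincide, among them pointwise
convergence and weak convergence of almost all conditional distributions. We give a
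short, elementary proof of all six equivalences. It rests on one inequality, which
encloses the conditional distribution functions of an Archimedean copula between
quotients of finitely many values of the copula itself. Weak conditional convergence
then follows directly from pointwise convergence, without first proving that the
generators converge and without separating strict from non-strict copulas. For
completeness we include the known short argument for bivariate Extreme Value copulas.
\end{abstract}

\maketitle

\section*{Keywords}
Archimedean copula, Markov kernel, weak convergence, Kendall distribution function,
Extreme Value copula

\section{Introduction}

Suppose that bivariate copulas $C_1,C_2,\ldots$ converge pointwise to a copula $C$.
Their conditional distribution functions $K_{C_n}(x,[0,y])$ are partial derivatives,
and in general they do not converge. Kasper, Fuchs and Trutschnig
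\cite[Theorem 4.2]{KFT} proved that the situation is different if $C$ and all $C_n$
are Archimedean. Pointwise convergence is then equivalent to weak convergence of
almost all conditional distributions, to convergence in the metric $D_1$, and to
convergence (on suitable sets) of the normalized generators, of their derivatives,
and of the Kendall distribution functions. The purpose of this note is to give a
simpler proof of this theorem.

The proof in \cite{KFT} starts from two imported results: convergence of the copulas
is equivalent to convergence of the generators \cite[Theorem 8.14]{KMP} and to
convergence of the Kendall distribution functions \cite[Proposition 2]{CS}. It then
treats the two sides of the zero curve of $C$ separately. Below that curve it uses
convergence of level curves, three types of subsequences and the Portmanteau theorem.
A shorter route, the shortest known to us, can be read off from the multivariate
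papers of Kasper, Dietrich and Trutschnig \cite[Lemmas 4.3 and 4.4]{KDT} and Kasper
\cite[Lemma 4.2]{Kasper}. It again imports convergence of the generators, deduces
convergence of their pseudoinverses, then convergence of the derivatives of the
pseudoinverses along moving points, and finally inserts this into a formula for the
kernel. Recently Dietrich and Trutschnig \cite{DT} extended the equivalence of
pointwise and weak conditional convergence to the bivariate Archimax family.

We will show that the detour through convergence of the generators is unnecessary.
Set
\[
\Delta^h_C(x,y):=C(x,y)-C\big(C(x,y),1-h\big).
\]
If $C$ is Archimedean and $y\in(0,1]$, then for almost every $x\in(0,1)$ and all
$0<h<\min\{x,1-x\}$ we have
\begin{equation}\label{eq:intro}
\frac{\Delta^h_C(x,y)}{\Delta^h_C(x+h,1)}\;\le\;K_C(x,[0,y])\;\le\;
\frac{\Delta^h_C(x+h,y)}{\Delta^h_C(x,1)}.
\end{equation}
The two bounds contain no generator and no derivative, so for fixed $h$ they pass to
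the limit when $C_n\to C$ pointwise. For almost every $x$ they meet as $h\to0$. This
already proves weak conditional convergence, and the same estimate yields convergence
of the Kendall distribution functions. The two imported results are therefore
obtained along the way. Apart from the classical formula for the Kendall distribution
function, only elementary facts on copulas, convex functions and integration are used.

Several ingredients are not new. Enclosing the derivative of a convex function
between difference quotients is the standard way to prove convergence of derivatives
(see \cite[Sections 24 and 25]{Rock}). It applies directly to copulas with concave or
convex sections, for which the corresponding equivalence is due to Siburg and
Strothmann \cite[Proposition 3.6]{SS}. Sections of Archimedean copulas need not be
concave or convex, which is why we take the step $t\mapsto C(t,1-h)$ instead of
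$t\mapsto t-h$. It is also known that a smooth generator $\varphi$ with
$\varphi'(1)\ne0$ can be recovered from $\partial_2C(t,1)=\varphi'(1)/\varphi'(t)$;
see \cite{NPS} for formulas of this kind. Lemma \ref{lem:key} below may be viewed as
a two-sided finite-difference form of this identity that holds for every generator.
We are not aware of an earlier use of such an inequality for the present problem.

The note is structured as follows. Section 2 fixes notation, and Section 3 records
the implications that hold for arbitrary copulas. Section 4 contains the main theorem
and its proof. Section 5 covers the companion result \cite[Theorem 5.1]{KFT} on
Extreme Value copulas, for which no novelty is claimed.

\section{Notation and preliminaries}

All copulas are bivariate, and `almost every' refers to Lebesgue measure. Copulas are
non-decreasing and $1$-Lipschitz in each coordinate (see \cite{Nelsen}). If $(X,Y)$
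has distribution function $C$, then $K_C$ stands for any version of the regular
conditional distribution of $Y$ given $X$, called the \emph{Markov kernel} of $C$. It
satisfies
\begin{equation}\label{eq:dis}
C(x,y)=\int_0^x K_C(t,[0,y])\dd t .
\end{equation}
For each fixed $y$ we therefore have $K_C(x,[0,y])=\partial_1C(x,y)$ for almost every
$x$. The metric $D_1$ of \cite{Tr} is given by
\[
D_1(B,C):=\int_0^1\!\!\int_0^1\big|K_B(x,[0,y])-K_C(x,[0,y])\big|\dd x\dd y .
\]

A finite convex function $f$ on an open interval is locally Lipschitz, and its
one-sided derivatives $D^-f\le D^+f$ are non-decreasing and satisfy
\begin{equation}\label{eq:convex}
D^+f(s)\le\frac{f(t)-f(s)}{t-s}\le D^-f(t)\qquad\text{for } s<t.
\end{equation}
For convex $f$ on $(0,1)$ we write $\Cont(D^+f)$ for the set of points of $(0,1)$ at
which $D^+f$ is continuous. It omits at most countably many points of $(0,1)$, and
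$f$ is differentiable on it.

\section{Weak conditional convergence}

\begin{Def}[\cite{KFT}]
For copulas $C,C_1,C_2,\ldots$ we write $C_n\wcc C$, and speak of \emph{weak
conditional convergence}, if $K_{C_n}(x,\cdot)\to K_C(x,\cdot)$ weakly for almost
every $x\in[0,1]$.
\end{Def}

The following implications are standard (see \cite{Tr} for the last two).

\begin{Lemma}\label{lem:general}
For arbitrary copulas $C,C_1,C_2,\ldots$ each of these statements implies the next:
\begin{enumerate}
\item[(i)] for each $y\in(0,1)$ we have $K_{C_n}(x,[0,y])\to K_C(x,[0,y])$ for almost
every $x$;
\item[(ii)] $C_n\wcc C$;
\item[(iii)] $D_1(C_n,C)\to0$;
\item[(iv)] $C_n\to C$ uniformly.
\end{enumerate}
\end{Lemma}

\begin{proof}
Under (i), for almost every $x$ the conditional distribution functions converge at
all rational $y\in(0,1)$, and hence weakly. Under (ii), for almost every $x$ they
converge at all but countably many $y$, so dominated convergence gives (iii).
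Finally, fix $(x,y)$ and put $m:=|C_n(x,y)-C(x,y)|$. The map
$v\mapsto C_n(x,v)-C(x,v)$ vanishes at $0$ and $1$, and it is $1$-Lipschitz as a
difference of two non-decreasing $1$-Lipschitz maps. A triangle of height $m$ and
base $2m$ thus fits under the graph of its modulus, and \eqref{eq:dis} yields
\[
m^2\le\int_0^1|C_n(x,v)-C(x,v)|\dd v\le D_1(C_n,C).\qedhere
\]
\end{proof}

\section{Archimedean copulas}

A \emph{generator} is a convex, strictly decreasing map $\varphi:[0,1]\to[0,\infty]$
with $\varphi(1)=0$. As in \cite{KFT}, all generators are taken right-continuous at
$0$ and normalized by $\varphi(\frac12)=1$. The value $\varphi(0)$ may be infinite
(the strict case) or finite. The pseudoinverse $\psi:[0,\infty]\to[0,1]$ equals
$\varphi^{-1}$ on $[0,\varphi(0))$ and $0$ elsewhere. It is convex and non-increasing
on all of $[0,\infty)$. The Archimedean copula with generator $\varphi$ is
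\[
C(x,y)=\psi\big(\varphi(x)+\varphi(y)\big).
\]
Its \emph{Kendall distribution function} $F$ is the distribution function of $C(X,Y)$
for $(X,Y)\sim C$. By \cite[Theorem 4.3.4]{Nelsen},
\begin{equation}\label{eq:kendall}
F(x)=x-\frac{\varphi(x)}{D^+\varphi(x)},\qquad x\in(0,1).
\end{equation}

\begin{Th}[{\cite[Theorem 4.2]{KFT}}]\label{thm:main}
Let $C,C_1,C_2,\ldots$ be Archimedean copulas with normalized generators
$\varphi,\varphi_1,\varphi_2,\ldots$ and Kendall distribution functions
$F,F_1,F_2,\ldots$. These six statements about $n\to\infty$ are equivalent:
\begin{enumerate}
\item[(a)] $C_n\to C$ pointwise on $[0,1]^2$;
\item[(b)] $F_n\to F$ pointwise on $\Cont(D^+\varphi)$;
\item[(c)] $\varphi_n\to\varphi$ pointwise on $(0,1]$;
\item[(d)] $D^+\varphi_n\to D^+\varphi$ pointwise on $\Cont(D^+\varphi)$;
\item[(e)] $D_1(C_n,C)\to0$;
\item[(f)] $C_n\wcc C$.
\end{enumerate}
\end{Th}

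For the proof we attach to each Archimedean copula $C$ the function
\[
G_C(x,y):=-D^-\psi\big(\varphi(x)+\varphi(y)\big),\qquad x\in(0,1),\ y\in(0,1].
\]
It is finite, non-negative and non-decreasing in $x$. Since $\varphi$ is continuous
and strictly decreasing, the chain rule shows that $C(\cdot,y)$ has right-hand
derivative $-G_C(x,y)\,D^+\varphi(x)$ at $x$. For $y=1$ this derivative equals $1$.
Hence
\begin{equation}\label{eq:G1}
G_C(x,1)=-\frac1{D^+\varphi(x)}>0\qquad\text{for every }x\in(0,1),
\end{equation}
and for each $y\in(0,1]$ we recover the familiar formula (compare
\cite[Theorem 3.1]{Kasper})
\begin{equation}\label{eq:kernel}
K_C(x,[0,y])=\frac{G_C(x,y)}{G_C(x,1)}\qquad\text{for almost every }x.
\end{equation}

The key step is to compare $G_C$ with $\Delta_C^h(x,y)=C(x,y)-C(C(x,y),1-h)$.

\begin{Lemma}\label{lem:key}
Let $C$ be an Archimedean copula with generator $\varphi$. For $0<h<x<1$ and
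$y\in(0,1]$ we have
\[
G_C(x-h,y)\;\le\;\frac{\Delta^h_C(x,y)}{\varphi(1-h)}\;\le\;G_C(x,y).
\]
\end{Lemma}

\begin{proof}
Put $s:=\varphi(x)+\varphi(y)$ and $\delta:=\varphi(1-h)>0$. Then
$C(\psi(s),1-h)=\psi(s+\delta)$, because either $\varphi(\psi(s))=s$ or both sides
vanish. So $\Delta^h_C(x,y)=\psi(s)-\psi(s+\delta)$, and convexity of $\psi$ gives
\[
-D^-\psi(s+\delta)\le\frac{\Delta^h_C(x,y)}{\delta}\le-D^-\psi(s)=G_C(x,y).
\]
Convexity of $\varphi$ gives
$\delta=\varphi(1-h)-\varphi(1)\le\varphi(x-h)-\varphi(x)$, that is,
$s+\delta\le\varphi(x-h)+\varphi(y)$. As $-D^-\psi$ is non-increasing, the left-hand
side is at least $G_C(x-h,y)$.
\end{proof}

In quotients the factor $\varphi(1-h)$ cancels. This is why nothing needs to be known
about the behaviour of the generators in the next lemma.

\begin{Lemma}\label{lem:ratio}
Let $C,C_1,C_2,\ldots$ be Archimedean copulas with $C_n\to C$ pointwise. Let
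$x,z\in(0,1)$ and $y\in(0,1]$ be such that $G_C(\cdot,y)$ is continuous at $x$ and
$G_C(\cdot,1)$ is continuous at $z$. Then
\[
q_n:=\frac{G_{C_n}(x,y)}{G_{C_n}(z,1)}\longrightarrow\frac{G_C(x,y)}{G_C(z,1)}.
\]
\end{Lemma}

\begin{proof}
Fix $0<h<\min\{x,z,1-x,1-z\}$. All denominators below are positive by Lemma
\ref{lem:key} and \eqref{eq:G1}. Applying Lemma \ref{lem:key} to $C_n$ at the points
$(x,y)$, $(x+h,y)$, $(z,1)$ and $(z+h,1)$ gives
\begin{equation}\label{eq:sandwich}
\frac{\Delta^h_{C_n}(x,y)}{\Delta^h_{C_n}(z+h,1)}\le q_n\le
\frac{\Delta^h_{C_n}(x+h,y)}{\Delta^h_{C_n}(z,1)} .
\end{equation}
Since $C_n\to C$ and every $C_n(\cdot,1-h)$ is $1$-Lipschitz, we have
$\Delta^h_{C_n}\to\Delta^h_C$ pointwise. Let $n\to\infty$ in \eqref{eq:sandwich} and
apply Lemma \ref{lem:key} to $C$ at the same four points. This gives
\[
\frac{G_C(x-h,y)}{G_C(z+h,1)}\le\liminf_{n\to\infty}q_n\le\limsup_{n\to\infty}q_n\le
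\frac{G_C(x+h,y)}{G_C(z-h,1)} .
\]
Now let $h\to0$.
\end{proof}

Inequality \eqref{eq:sandwich} holds for every Archimedean copula in place of $C_n$.
For $z=x$, in view of \eqref{eq:kernel}, it is inequality \eqref{eq:intro} of the
Introduction.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $\Lambda:=\Cont(D^+\varphi)$. By \eqref{eq:G1} this is the set of continuity
points of $G_C(\cdot,1)$. We prove two cycles of implications, both starting at (a).

\smallskip\noindent
(a)$\Rightarrow$(f)$\Rightarrow$(e)$\Rightarrow$(a). Assume (a) and fix $y\in(0,1)$.
The monotone functions $G_C(\cdot,y)$ and $G_C(\cdot,1)$ are continuous at almost
every $x$. Lemma \ref{lem:ratio} with $z=x$ and \eqref{eq:kernel} thus give
$K_{C_n}(x,[0,y])\to K_C(x,[0,y])$ for almost every $x$. Lemma \ref{lem:general} now
supplies all three implications.

\smallskip\noindent
(a)$\Rightarrow$(b). Let $x\in\Lambda$. By \eqref{eq:kendall} and \eqref{eq:G1},
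\[
F_n(x)-x=\int_x^1\frac{D^+\varphi_n(z)}{D^+\varphi_n(x)}\dd z
=\int_x^1\frac{G_{C_n}(x,1)}{G_{C_n}(z,1)}\dd z ,
\]
and likewise for $F$. The integrands lie in $[0,1]$, and by Lemma \ref{lem:ratio}
they converge to $G_C(x,1)/G_C(z,1)$ for $z\in\Lambda$. Hence $F_n(x)\to F(x)$.

\smallskip\noindent
(b)$\Rightarrow$(d). Following \cite{GR,CS}, we recover the generator by integration.
Let $x\in\Lambda$ and choose $a<b$ in $\Lambda$ with $x,\frac12\in[a,b]$. On $[a,b]$
we have $F(t)-t\ge\varphi(b)/|D^+\varphi(a)|=:3\varepsilon>0$. Choose
$a=t_0<\dots<t_k=b$ in $\Lambda$ with gaps of at most $\varepsilon$. For large $n$ we
have $F_n(t_i)\ge t_i+2\varepsilon$ for all $i$, and so $F_n(t)-t\ge\varepsilon$ on
$[a,b]$, because $F_n$ is non-decreasing. Now \eqref{eq:kendall}, the normalization
and dominated convergence give
\[
\log\varphi_n(x)=\int_{1/2}^x\frac{\mathrm{d}t}{t-F_n(t)}\longrightarrow
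\int_{1/2}^x\frac{\mathrm{d}t}{t-F(t)}=\log\varphi(x).
\]
Consequently $D^+\varphi_n(x)=\varphi_n(x)/(x-F_n(x))\to D^+\varphi(x)$.

\smallskip\noindent
(d)$\Rightarrow$(c). As in \cite{KFT}, apply dominated convergence to
$\varphi_n(x)=-\int_x^1D^+\varphi_n(t)\dd t$. For any $a\in\Lambda\cap(0,x)$ the
integrands are bounded in modulus by $\sup_n|D^+\varphi_n(a)|<\infty$.

\smallskip\noindent
(c)$\Rightarrow$(a). The case $xy=0$ is trivial. For $x,y,t\in(0,1]$ the number
$C(x,y)-t$ has the same sign as $\varphi(t)-\varphi(x)-\varphi(y)$, and likewise for
$C_n$ and $\varphi_n$. If $t\ne C(x,y)$, then by (c) the value $C_n(x,y)$ eventually
lies on the same side of $t$ as $C(x,y)$. Hence $C_n(x,y)\to C(x,y)$.
\end{proof}

\begin{Rem}
For the explicit kernels used in \cite{KFT}, formula \eqref{eq:kernel} holds for all
$x\in(0,1)$ and $y\in(0,1]$, and the proof given there shows that (a) implies weak
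convergence at \emph{every} $x\in\Cont(D^+\varphi)$. Lemma \ref{lem:ratio} gives this
as well. Indeed, for fixed $x$ the monotone function $D^-\psi$ is continuous at
$\varphi(x)+\varphi(y)$ for all but countably many $y$, and for these $y$ the function
$G_C(\cdot,y)$ is continuous at $x$.
\end{Rem}

\section{Extreme Value copulas}

A \emph{Pickands dependence function} is a convex map $A$ on $[0,1]$ with
$\max\{t,1-t\}\le A(t)\le1$. In particular $|D^+A|\le1$ on $(0,1)$. The associated
Extreme Value copula is determined by
\begin{equation}\label{eq:ev}
C(e^{-s},e^{-t})=e^{-\ell(s,t)},\qquad
\ell(s,t):=(s+t)\,A\Big(\frac{s}{s+t}\Big),\qquad s,t>0 .
\end{equation}
The function $\ell$ is convex, being the perspective of $A$ composed with a linear
map. Here ordinary difference quotients suffice. The argument below is essentially
that of \cite{KFT}; see also \cite[Proposition 3.6]{SS}.

\begin{Th}[{\cite[Theorem 5.1]{KFT}}]
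Let $C,C_1,C_2,\ldots$ be the Extreme Value copulas associated with Pickands
dependence functions $A,A_1,A_2,\ldots$. These five statements are equivalent:
\begin{enumerate}
\item[(a)] $C_n\to C$ pointwise on $[0,1]^2$;
\item[(b)] $A_n\to A$ pointwise on $[0,1]$;
\item[(c)] $D^+A_n\to D^+A$ pointwise on $\Cont(D^+A)$;
\item[(d)] $D_1(C_n,C)\to0$;
\item[(e)] $C_n\wcc C$.
\end{enumerate}
\end{Th}

\begin{proof}
If convex functions $f_n$ converge pointwise to $f$ on an open interval and $f'(s)$
exists, then $D^+f_n(s)\to f'(s)$. To see this, enclose $D^+f_n(s)$ between the
difference quotients over $[s-h,s]$ and $[s,s+h]$ by \eqref{eq:convex}, let
$n\to\infty$, and then let $h\to0$. This gives (b)$\Rightarrow$(c). Dominated
convergence in $A_n(x)=1+\int_0^xD^+A_n(t)\dd t$ gives the converse, and
(a)$\Leftrightarrow$(b) is immediate from \eqref{eq:ev}.

Assume (b) and fix $y\in(0,1)$. The convex functions $f_n:=\ell_n(\cdot,-\log y)$
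converge to $f:=\ell(\cdot,-\log y)$. Hence, for almost every $x$,
\[
K_{C_n}(x,[0,y])=\frac{C_n(x,y)}{x}\,f_n'(-\log x)\longrightarrow
\frac{C(x,y)}{x}\,f'(-\log x)=K_C(x,[0,y]).
\]
Lemma \ref{lem:general} now yields (b)$\Rightarrow$(e)$\Rightarrow$(d)$\Rightarrow$(a).
\end{proof}

\end{document}
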